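# Simultaneous Link and Agent Failures in Symmetric Networks: Sharp Damage Bounds and a Pollard Inequality for Nonabelian Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how many followers of a leader-follower network can become uncontrollable when links and agents fail together. The communication digraph is assumed to be vertex-transitive, of degree $d$. The main theorem shows that the largest violation of a certain quadratic inequality is attained at a block of imprimitivity. It follows that if the network is primitive, or strongly connected and edge-transitive, and has at least $k$ leaders, then the failure of $r$ links and $s$ followers can leave $k$ further followers uncontrollable only if $r+ks\geqslant k(d+1-k)$. Rings of prime order show that this law is sharp. For networks whose links are all two-way or all one-way, the law holds if and only if it holds at the blocks. The joint $(r,s)$-controllability region is also determined for strongly connected vertex-transitive networks with one leader. Lastly, Pollard's addition theorem is extended to all torsion-free groups and, with the optimal error term $\lfloor h^2/4\rfloor$, to all groups whose finite proper subgroups have order at most $h$.

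## 1 Introduction

In a leader-follower multi-agent network, a few agents receive external inputs and the others are steered through communication links. When every follower has a self-loop, the network is structurally controllable exactly when every follower can be reached from a leader [1,2]. Rahimian and Aghdam [1] use this criterion to study failures that affect links and agents together, and they introduce joint $(r,s)$-controllability as a measure of tolerance. They examine complete, Kautz and circulant digraphs, and they suggest that finding all tolerated pairs $(r,s)$ may be intractable in general.

The corresponding graph parameter goes back to Beineke and Harary [3], whose path-packing conjecture is proved in [4]. Deciding whether given numbers of vertex and edge deletions can disconnect a graph is NP-complete, and the answer is not determined by the vertex and edge connectivities [5,6]. It is therefore natural to ask what can be guaranteed by designing a network in which all agents play the same role. For a single type of failure, this is the subject of the theory of atoms due to Mader [7], Watkins [8] and Hamidoune [9]; see also [10]. That theory shows that a smallest side of a minimum cut is a block of imprimitivity.

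A tolerance threshold, however, does not say what happens once it is exceeded. One network may then lose a single follower, while another with the same threshold loses half of its agents. The aim of this paper is to bound the number of lost followers in terms of the numbers of failed links and failed agents.

For Cayley digraphs, this question is closely related to counting representations in a product set. Pollard [11] gives the sharp inequality in cyclic groups of prime order. Extensions to abelian groups are due to Green and Ruzsa [12], Hamidoune and Serra [13], and Grynkiewicz [14]. In arbitrary groups, the first level of the inequality is treated by Kemperman [15] and the second by Dicks and Ivanov [16]. Tao [17] obtains all levels in connected compact groups, using submodularity and continuity. No sharp inequality at all levels appears to have been known for general discrete groups or for transitive permutation groups.

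The main result, Theorem 2, supplies one. It applies to every relation of finite degree that is invariant under a transitive group with finite stabilizers. A quadratic defect is attached to each pair of finite sets, and the largest defect, over a natural range of sizes, is shown to be attained at a block. This gives a sharp damage bound for primitive networks. A variant for cuts, Theorem 3, gives the same bound for strongly connected edge-transitive networks. It also gives an exact criterion when the links are all two-way or all one-way. For networks mixing the two kinds of links, only a sufficient block condition is obtained.

The proof uses two classical operations: the intersection of atoms [7–9] and Kemperman's transform [15]. Product sets are treated as invariant relations, as in the work of DeVos [18]. The usual obstacle is that an intersection may be too small for induction to apply. The new ingredients are a defect that can be controlled in this situation, and an averaging argument that produces the block.

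Section 2 introduces the model and notation. Section 3 proves the extremal theorems, which are applied to simultaneous failures in Section 4 and to product sets in Section 5. Section 6 concludes the paper.

## 2 Preliminaries and Notation

Sets are denoted by script letters. The complement of a vertex set $\mathscr{X}$ is $\mathscr{X}^c$, symmetric difference is denoted by $\triangle$, and $y_+=\max\{y,0\}$.

### 2.1 *Networks and Simultaneous Failures*

A network is a finite digraph $\mathscr{G}=(\mathscr{V},\mathscr{E})$ on $n\geqslant2$ agents, without loops or parallel links. Links are directed, so a two-way connection consists of two links. A nonempty root-set $\mathscr{R}\subset\mathscr{V}$ contains the leaders, and the other agents are followers. The information flow digraph is obtained by discarding the links that enter $\mathscr{R}$. As in [1], the agents are single integrators, and each follower's input is a linear combination of its own state and the states of its in-neighbors, with freely chosen nonzero coefficients.

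**Theorem 1** ([2]; see also [1]) *The information flow digraph is structurally controllable if and only if every follower is reachable from $\mathscr{R}$.*

**Definition 1** *After some links and followers have failed, a surviving follower is called* lost *if it is no longer reachable from $\mathscr{R}$.*

The leaders have no influence on the lost followers. By Theorem 1, the other surviving agents form a controllable information flow digraph.

Following [1], a network is *joint $(r,s)$-controllable* if no follower is lost when $r'\leqslant r$ links and $s'\leqslant s$ followers fail, where $r'+s'<r+s$. When some follower has no link from a leader, $ac(\mathscr{G};\mathscr{R})$ denotes the least number of followers whose failure alone causes a loss.

### 2.2 *Symmetric Networks and Blocks*

Let a group $\Gamma$ act transitively on $\mathscr{V}$, and let $\Gamma_v$ be the stabilizer of $v$. A *block* is a nonempty finite set $\mathscr{H}$ such that every translate $g\mathscr{H}$ equals $\mathscr{H}$ or is disjoint from it. It is *proper* if $\mathscr{H}\neq\mathscr{V}$. If $\Lambda$ is a subgroup containing $\Gamma_v$ and the orbit $\Lambda v$ is finite, then $\Lambda v$ is a block with setwise stabilizer $\Lambda$. Indeed, if $g\lambda v=\lambda'v$ for some $\lambda,\lambda'\in\Lambda$, then $g\in\Lambda$.

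**Definition 2** *A* symmetric network *is a network together with a group $\Gamma$ of automorphisms acting transitively on its agents. Its* degree *$d$ is the common in-degree and out-degree. It is* primitive *if all proper blocks are singletons, and* edge-transitive *if $\Gamma$ is also transitive on unordered pairs of adjacent agents. It is* bidirectional *if the reverse of every link is a link, and* oriented *if the reverse of no link is a link.*

**Definition 3** *A symmetric network of degree $d$ is* graceful *if, for every $k\geqslant1$ and every root-set of at least $k$ leaders, each failure of $r$ links and $s$ followers that leaves at least $k$ followers lost satisfies*

$$r+ks\geqslant k(d+1-k). \tag{1}$$

**Remark 1** *If exactly $k$ followers are lost, then (1) follows by counting the links that enter them. The point of the definition is that no larger set can be cut off more cheaply. For $k=1$, it says that fewer than $d$ failures never destroy controllability.*

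## 3 Blocks as Extremal Sets

The setting of this section is more general than that of Section 2. The set $\mathscr{V}$ may be infinite, in which case $n=\infty$. The group $\Gamma$ acts transitively on $\mathscr{V}$ with finite stabilizers. The relation $\mathscr{S}\subseteq\mathscr{V}\times\mathscr{V}$ is $\Gamma$-invariant, and all its in-degrees and out-degrees equal $D<\infty$. Write $\mathscr{S}_v=\{u:(v,u)\in\mathscr{S}\}$.

For a symmetric network, $\mathscr{S}$ consists of the links together with all pairs $(v,v)$, so that $D=d+1$.

### 3.1 *The Defect of a Pair*

Let $P=(\mathscr{A},\mathscr{N})$ be a pair of finite subsets of $\mathscr{V}$, with $a=|\mathscr{A}|$ and $b=|\mathscr{N}|$. Define

$$
\begin{aligned}
t_1&=\tfrac12(a+D-b), & e_1&=|\mathscr{S}\cap(\mathscr{A}\times\mathscr{N}^c)|,\\
t_2&=\tfrac12(b+D-a), & e_2&=|\mathscr{S}\cap(\mathscr{A}^c\times\mathscr{N})|,\\
t_3&=\tfrac12(a+b-D), & e_3&=|(\mathscr{A}\times\mathscr{N})\setminus\mathscr{S}|,\\
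t_4&=n-\tfrac12(a+b+D),\quad & e_4&=|(\mathscr{A}^c\times\mathscr{N}^c)\setminus\mathscr{S}|.
\end{aligned}
$$

Note that

$$t_1+t_2=D,\qquad t_1+t_3=a,\qquad t_1+t_4=n-b,\qquad t_2+t_4=n-a. \tag{2}$$

**Lemma 1** *The number $t_l^2-e_l$ is the same for $l=1,2,3$, and also for $l=4$ when $n$ is finite.*

**Proof.** Let $I=|\mathscr{S}\cap(\mathscr{A}\times\mathscr{N})|$. Then $e_1=aD-I$, $e_2=bD-I$ and $e_3=ab-I$. Hence

$$e_1-e_2=D(a-b)=t_1^2-t_2^2,\qquad e_1-e_3=a(D-b)=t_1^2-t_3^2.$$

For finite $n$, the set $\mathscr{A}^c\times\mathscr{N}^c$ contains $(n-a)D-e_2$ elements of $\mathscr{S}$. Therefore $e_4-e_2=(n-a)(n-b-D)=t_4^2-t_2^2$. ■

**Definition 4** *The common value in Lemma 1 is the* defect *$Q(P)$. The pair $P$ is* balanced *if $t_1,t_2,t_3,t_4\geqslant0$. The largest defect of a balanced pair is denoted by $\omega$.*

This maximum exists, since $4Q$ is an integer and a balanced pair has $Q\leqslant t_1^2\leqslant D^2$. The pairs $(\varnothing,\mathscr{N})$ with $|\mathscr{N}|=D$ show that $\omega\geqslant0$.

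**Remark 2** *Two operations preserve both balance and defect. The first replaces $\mathscr{S}$ by its reverse and $P$ by $(\mathscr{N},\mathscr{A})$; it exchanges the indices 1 and 2. The second, available for finite $n$, replaces $\mathscr{S}$ by its reverse and $P$ by $(\mathscr{N}^c,\mathscr{A}^c)$; it exchanges the indices 3 and 4.*

### 3.2 *Extremal Pairs*

For $P=(\mathscr{A},\mathscr{N})$ and $g\in\Gamma$, put

$$\mathscr{A}'=g\mathscr{A},\quad \mathscr{N}'=g\mathscr{N},\quad i=|\mathscr{A}\setminus\mathscr{A}'|,\quad j=|\mathscr{N}\setminus\mathscr{N}'|,\quad \theta=\tfrac12|i-j|.$$

The symbols $t_l$ and $e_l$ without an argument refer to $P$.

**Lemma 2** *Let $P$ be balanced, with $t_1\leqslant t_2$ and $t_3\leqslant t_4$. Consider either of the following cases:*

*a) $j\leqslant t_3$, $\;P_-=(\mathscr{A}\cap\mathscr{A}',\mathscr{N}\cap\mathscr{N}')$, $\;P_+=(\mathscr{A}\cup\mathscr{A}',\mathscr{N}\cup\mathscr{N}')$;*

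*b) $j\leqslant t_1$, $\;P_-=(\mathscr{A}\cap\mathscr{A}',\mathscr{N}\cup\mathscr{N}')$, $\;P_+=(\mathscr{A}\cup\mathscr{A}',\mathscr{N}\cap\mathscr{N}')$.*

*Then*

$$Q(P_-)+Q(P_+)\geqslant2Q(P)+2\theta^2,\qquad t_l(P_\pm)\geqslant-\theta\quad(1\leqslant l\leqslant4). \tag{3}$$

**Proof.** For any four sets, the indicator functions satisfy

$$\mathbf{1}_{(\mathscr{X}\cap\mathscr{X}')\times(\mathscr{Y}\cup\mathscr{Y}')}+\mathbf{1}_{(\mathscr{X}\cup\mathscr{X}')\times(\mathscr{Y}\cap\mathscr{Y}')}\leqslant\mathbf{1}_{\mathscr{X}\times\mathscr{Y}}+\mathbf{1}_{\mathscr{X}'\times\mathscr{Y}'}. \tag{4}$$

In case (a), apply (4) to $\mathscr{A}\times\mathscr{N}^c$ and its translate, and sum over $\mathscr{S}$. By invariance, $e_1(P_-)+e_1(P_+)\leqslant2e_1$. Since $t_1(P_\pm)=t_1\pm(i-j)/2$, the first inequality in (3) follows. In passing from $P$ to $P_\pm$, the numbers $t_1,t_2$ change by $\theta$ in absolute value, and $t_3,t_4$ change by $(i+j)/2$. As $t_4\geqslant t_3\geqslant j$, the last two remain at least $(j-i)/2\geqslant-\theta$.

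In case (b), apply (4) to $\mathscr{A}\times\mathscr{N}$ and its translate, and sum over the complement of $\mathscr{S}$. This gives $e_3(P_-)+e_3(P_+)\leqslant2e_3$, while $t_3(P_\pm)=t_3\pm(i-j)/2$. Now $t_3,t_4$ change by $\theta$ and $t_1,t_2$ change by $(i+j)/2$. Since $t_2\geqslant t_1\ge j$, the conclusion follows as before. ■

The pairs $P_\pm$ need not be balanced. The next lemma shows that the gain $2\theta^2$ in (3) makes up for this.

**Lemma 3** *Let $\mathscr{F}$ be a family of pairs. Suppose that $P$ has the largest defect among the balanced members of $\mathscr{F}$, that $Q(P)>0$, and that $|\mathscr{A}|$ is least subject to this. Let $P_-,P_+\in\mathscr{F}$ satisfy (3), where the first set of $P_-$ is $\mathscr{A}\cap g\mathscr{A}$. Then $g\mathscr{A}=\mathscr{A}$ and $g\mathscr{N}=\mathscr{N}$.*

**Proof.** If $P_\pm$ is balanced, then $Q(P_\pm)\leqslant Q(P)$. Otherwise, some $t_l(P_\pm)$ lies in $[-\theta,0)$, and Lemma 1 gives $Q(P_\pm)\leqslant\theta^2$. Thus $Q(P_\pm)\leqslant Q(P)+\theta^2$ in both situations, and equality requires that $P_\pm$ be balanced and that $\theta=0$.

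By (3), equality holds for both pairs. So $P_-$ is a balanced member of $\mathscr{F}$ with the largest defect. Minimality of $|\mathscr{A}|$ gives $i=0$, and then $\theta=0$ gives $j=0$. ■

**Lemma 4** *Let $P$ be balanced with $Q(P)>0$, and put $T=\max\{t_1,t_3\}$. Let $\Lambda$ be the subgroup of $\Gamma$ that stabilizes both $\mathscr{A}$ and $\mathscr{N}$. Suppose that every $g$ with $|\mathscr{N}\setminus g\mathscr{N}|\leqslant T$ belongs to $\Lambda$. Then $\mathscr{A}$ is a proper block with stabilizer $\Lambda$, and every $\Lambda$-orbit on $\mathscr{V}$ has at least $|\mathscr{A}|$ elements.*

**Proof.** Since $Q(P)>0$, all $t_l$ are positive, so $0<a<n$ by (2). Define $\delta(v)=|\mathscr{S}_v\triangle\mathscr{N}|$. This function is constant on $\Lambda$-orbits, and

$$\sum_{v\in\mathscr{A}}\delta(v)=e_1+e_3<t_1^2+t_3^2\leqslant aT. \tag{5}$$

If $gv=u$, then $g\mathscr{S}_v=\mathscr{S}_u$, and the triangle inequality gives

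$$2|\mathscr{N}\setminus g\mathscr{N}|=|\mathscr{N}\triangle g\mathscr{N}|\leqslant\delta(u)+\delta(v). \tag{6}$$

By (5), some $v\in\mathscr{A}$ has $\delta(v)<T$. Taking $u=v$ in (6) shows that $\Gamma_v\subseteq\Lambda$. Hence $\mathscr{H}=\Lambda v\subseteq\mathscr{A}$ is a block with stabilizer $\Lambda$, and $|\Lambda|=|\mathscr{H}||\Gamma_v|$. All point stabilizers in $\Gamma$ have the same order, so every $\Lambda$-orbit has at least $|\mathscr{H}|$ elements.

Suppose that $\mathscr{A}\neq\mathscr{H}$. Then $|\mathscr{A}\setminus\mathscr{H}|\geqslant|\mathscr{H}|$, because $\mathscr{A}\setminus\mathscr{H}$ is a union of $\Lambda$-orbits. For $u\in\mathscr{A}\setminus\mathscr{H}$, any $g$ with $gv=u$ lies outside $\Lambda$. By (6), $\delta(u)+\delta(v)>2T$, and in particular $\delta(u)>T$.

Match each element of $\mathscr{H}$ with a different element of $\mathscr{A}\setminus\mathscr{H}$. Each matched pair contributes more than $2T$ to the sum in (5), and each unmatched element contributes more than $T$. This contradicts (5). ■

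**Theorem 2** *Let $\mathscr{S}$ be an invariant relation as above. If $\omega>0$, then $\omega$ is attained, for $\mathscr{S}$ or its reverse, by a balanced pair $(\mathscr{H},\mathscr{N})$ in which $\mathscr{H}$ is a proper block and $\mathscr{N}$ is a nonempty union of orbits of the stabilizer of $\mathscr{H}$. Consequently, if all proper blocks have at most $h$ elements, then*

$$\omega\leqslant h^2/4. \tag{7}$$

**Proof.** Among the balanced pairs of defect $\omega$ for $\mathscr{S}$ and for its reverse, choose $P=(\mathscr{A},\mathscr{N})$ with $a$ least. Remark 2 gives $a\leqslant b$ and $a\leqslant n-b$. Equivalently, $t_1\leqslant t_2$ and $t_3\leqslant t_4$.

If $|\mathscr{N}\setminus g\mathscr{N}|\leqslant\max\{t_1,t_3\}$, then one of the cases of Lemma 2 applies. Lemma 3, for the family of all pairs, shows that $g$ stabilizes $\mathscr{A}$ and $\mathscr{N}$. Lemma 4 now gives the first assertion. Finally, $\omega\leqslant\min\{t_1,t_3\}^2\leqslant a^2/4$ by Lemma 1 and (2). ■

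### 3.3 *Extremal Cuts*

Now let $\mathscr{S}$ be the relation of a symmetric network. A pair with $\mathscr{A}\subseteq\mathscr{N}$ is called a *cut*. It describes the failure of the $s=b-a$ agents in $\mathscr{N}\setminus\mathscr{A}$ and of the $e_1$ links from $\mathscr{A}$ to $\mathscr{N}^c$. For a cut,

$$2t_1=d+1-s,\qquad Q=\tfrac14(d+1-s)^2-e_1.$$

Let $\omega_c$ be the largest defect of a balanced cut, so that $0\leqslant\omega_c\leqslant\omega$. The second operation of Remark 2 takes cuts to cuts. Hence a network and its reverse have the same $\omega_c$.

**Theorem 3** *Consider a symmetric network that is bidirectional or oriented. If $\omega_c>0$, then $\omega_c$ is attained, in the network or its reverse, by a balanced cut $(\mathscr{H},\mathscr{N})$ in which $\mathscr{H}$ is a proper block.*

**Proof.** Among the balanced cuts of defect $\omega_c$ in the network and its reverse, choose $P=(\mathscr{A},\mathscr{N})$ with $a$ least. Then $t_1\leqslant t_2$ because $\mathscr{A}\subseteq\mathscr{N}$, and $t_3\leqslant t_4$ by Remark 2. By Lemma 4, it suffices to show that every $g$ with $j\leqslant\max\{t_1,t_3\}$ stabilizes $\mathscr{A}$ and $\mathscr{N}$.

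If $t_3\geqslant t_1$, both pairs in Lemma 2(a) are cuts, and Lemma 3 applies to the family of cuts. So assume that $t_1>t_3$. Since $t_3\geqslant1/2$, it follows that $a>2t_3\geqslant1$, and hence $a\geqslant2$.

In an oriented network, $\mathscr{A}\times\mathscr{A}$ contains at least $a(a-1)/2$ pairs outside $\mathscr{S}$. Therefore

$$a(a-1)/2\leqslant e_3<t_3^2<a^2/4,$$

which is impossible for $a\geqslant2$.

In a bidirectional network, use Lemma 2(b). The pair $P_-$ is a cut. Write $P_+=(\mathscr{X},\mathscr{Y})$, and consider the cut

$$P'=(\mathscr{X}\cap\mathscr{Y},\mathscr{X}\cup\mathscr{Y}).$$

Apply (4) to $\mathscr{X}\times\mathscr{Y}$ and $\mathscr{Y}\times\mathscr{X}$, and sum over the complement of the symmetric relation $\mathscr{S}$. This gives $e_3(P')\leqslant e_3(P_+)$. The pairs $P'$ and $P_+$ have the same $t_3$ and $t_4$, so $Q(P')\geqslant Q(P_+)$.

Moreover, $\mathscr{X}\cap\mathscr{Y}$ contains $\mathscr{A}\cap\mathscr{N}'$, which has at least $a-j$ elements. Thus

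$$t_2(P')\geqslant t_1(P')=|\mathscr{X}\cap\mathscr{Y}|-t_3(P')\geqslant a-j-t_3-\theta=t_1-j-\theta\geqslant-\theta.$$

The cuts $P_-$ and $P'$ therefore satisfy (3), and Lemma 3 completes the proof. ■

## 4 Joint Controllability of Symmetric Networks

### 4.1 *The Number of Lost Followers*

**Theorem 4** *Consider a symmetric network of degree $d$ with at least $k\geqslant1$ leaders. Suppose that the failure of $r$ links and $s$ followers leaves at least $k$ followers lost, and put $x=d+1-s$. Then*

$$r\geqslant\min\left\{k(x-k),\ \tfrac14x^2-\omega_c\right\}. \tag{8}$$

*Here $\omega_c\leqslant h^2/4$, where $h$ is the largest size of a proper block. Moreover, the network is graceful if and only if $\omega_c\leqslant1/4$.*

**Proof.** The inequality is trivial for $x<0$, so let $x\geqslant0$. Let $\mathscr{A}$ consist of the leaders and the followers that remain reachable. Obtain $\mathscr{N}$ by adding the failed followers. Then $(\mathscr{A},\mathscr{N})$ is a cut with $e_1\leqslant r$ and $t_1=x/2$. Put $c=\min\{a,n-b\}$, so that $c\geqslant k$.

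If $c\geqslant x/2$, the cut is balanced by (2), and $e_1\geqslant x^2/4-\omega_c$. Otherwise, use the consequences

$$e_1\geqslant t_1^2-t_3^2=a(x-a),\qquad e_1\geqslant t_1^2-t_4^2=(n-b)(x-n+b)$$

of Lemma 1. Since $k\leqslant c<x/2$, they give $e_1\geqslant c(x-c)\geqslant k(x-k)$. This proves (8). The bound on $\omega_c$ follows from (7).

Suppose that $\omega_c\leqslant1/4$. Any integer that is at least $(x^2-1)/4$ is at least $\lfloor x^2/4\rfloor\geqslant k(x-k)$. So (8) gives $r\geqslant k(x-k)$, which is (1).

Conversely, take a balanced cut with $Q>1/4$. Then $x=2t_1\geqslant2$. Put $k=\lfloor x/2\rfloor$. By (2), both $\mathscr{A}$ and $\mathscr{N}^c$ have at least $k$ elements, while

$$e_1<\tfrac14(x^2-1)\leqslant k(x-k).$$

With root-set $\mathscr{A}$, the failure described by this cut violates (1). ■

Theorems 3 and 4 together give the following criterion.

**Corollary 1** *A bidirectional or oriented symmetric network is graceful if and only if, in the network and in its reverse, every balanced cut $(\mathscr{H},\mathscr{N})$ with $\mathscr{H}$ a proper block satisfies*

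$$e_1\geqslant\left\lfloor\tfrac14\big(d+1-|\mathscr{N}\setminus\mathscr{H}|\big)^2\right\rfloor.$$

**Remark 3** *Let $x=d+1-s\geqslant2$, and let a graceful network have at least $\lfloor x/2\rfloor$ leaders. Suppose that $s$ followers and $r<\lfloor x^2/4\rfloor$ links fail. By (1), the number $k$ of lost followers is less than $\lfloor x/2\rfloor$. A second application of (1) gives $r\geqslant kx/2$, so*

$$k\leqslant\frac{2r}{d+1-s}.$$

*This bound does not depend on the size of the network. For $s\leqslant d/2$, it covers a number of link failures that is quadratic in $d$.*

**Example 1** *A network that is not graceful.*

Join two bidirectional cliques of size $d\geqslant3$ by a perfect matching. The resulting symmetric network has vertex and edge connectivity $d$, the largest possible for its degree. Nevertheless, if the leaders lie in one clique, then $d$ link failures cause the loss of the whole other clique. This violates (1) with $k=2$, and the cliques are the blocks responsible.

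### 4.2 *Graceful Networks*

#### *4.2.1 Primitive Networks*

**Theorem 5** *Every primitive symmetric network is graceful. So is every strongly connected symmetric network of degree $d$ that has no proper block $\mathscr{H}$ with $2\leqslant|\mathscr{H}|<(d+1)^2$.*

**Proof.** The first assertion is Theorem 4 with $h=1$.

For the second, suppose that $\omega>1/4$, and take $(\mathscr{H},\mathscr{N})$ from Theorem 2. Then $|\mathscr{H}|\geqslant2$. By Lemma 4, each orbit making up $\mathscr{N}$ has at least $|\mathscr{H}|$ elements. The number $|\mathscr{S}_v\setminus\mathscr{N}|$ is the same for all $v\in\mathscr{H}$.

If this number is positive, then $|\mathscr{H}|\leqslant e_1<t_1^2\leqslant D^2$. If it is zero, then $\mathscr{N}$ contains $\mathscr{H}$ and all its out-neighbors. Strong connectivity gives $\mathscr{N}\neq\mathscr{H}$, so $|\mathscr{N}|\geqslant2|\mathscr{H}|$ and $0<2t_1\leqslant D-|\mathscr{H}|$. Either case contradicts the hypothesis. ■

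In particular, a strongly connected Cayley digraph of degree $d$ is graceful whenever the order of the group has no prime factor below $(d+1)^2$.

#### *4.2.2 Edge-Transitive Networks*

**Theorem 6** *Every strongly connected edge-transitive symmetric network is graceful.*

**Proof.** By edge-transitivity, the network is bidirectional or oriented. If a proper block contained two adjacent agents, then every adjacent pair would lie in a translate of that block, contrary to connectivity. So proper blocks contain no links.

Suppose that $\omega_c>0$, and take the cut $(\mathscr{H},\mathscr{N})$ from Theorem 3, with $a=|\mathscr{H}|$. Since $\mathscr{H}\subseteq\mathscr{N}$, one has $e_3\geqslant a(a-1)$. Also $t_1\geqslant1/2$, so $t_3\leqslant a-1/2$. Therefore

$$\omega_c=t_3^2-e_3\leqslant(a-\tfrac12)^2-a(a-1)=\tfrac14,$$

and Theorem 4 applies. ■

This class includes hypercubes, Hamming graphs, Johnson graphs, tori with equal sides, and complete multipartite graphs with equal parts. The case $k=1$ of (1) is the classical connectivity theorem of Watkins and Hamidoune [8,9].

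#### *4.2.3 Circulant Networks and Rings*

For a circulant network with $\Gamma=\mathbb{Z}_n$, there is one block, up to translation, for each divisor of $n$. Given $\mathscr{H}$ and $s$, the number $e_1$ is minimized by failing the $s$ outside agents that receive the most links from $\mathscr{H}$. Corollary 1 is therefore a polynomial-time test for bidirectional or oriented circulant networks.

For even $d$ with $2\leqslant d<n$, the *ring* of degree $d$ has vertex set $\mathbb{Z}_n$, with two-way connections between agents at circular distance at most $d/2$.

**Proposition 1** *In the ring of degree $d$, let $\mathscr{A}$ and $\mathscr{B}$ be disjoint nonempty circular intervals, separated by gaps of $\lfloor s/2\rfloor$ and $\lceil s/2\rceil$ agents. Put $x=d+1-s$ and $c=\min\{|\mathscr{A}|,|\mathscr{B}|\}$. Then the number of links from $\mathscr{A}$ to $\mathscr{B}$ is $\max_{0\leqslant k\leqslant c}k(x-k)$, the maximum being over integers.*

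**Proof.** By symmetry, assume that $|\mathscr{A}|=c$. Put $u_1=d/2-\lfloor s/2\rfloor$ and $u_2=d/2-\lceil s/2\rceil$. Then $u_1+u_2=x-1$, and $u_1,u_2\leqslant|\mathscr{B}|$ because $d<n$.

The $p$th agent of $\mathscr{A}$, counted from gap $l$, has $(u_l-p+1)_+$ neighbors in $\mathscr{B}$ across that gap. No link is counted across both gaps. Since $|u_1-u_2|\leqslant1$, the total is

$$\sum_{p=1}^{c}(x+1-2p)_+=\max_{0\leqslant k\leqslant c}k(x-k).\quad ■$$

Rings of prime order are primitive, so Proposition 1 shows that (1) is sharp for primitive networks. It also shows that the range $r<\lfloor x^2/4\rfloor$ in Remark 3 cannot be enlarged. With $\lfloor x^2/4\rfloor$ link failures and $s$ agent failures, about half of an arbitrarily large ring can be lost.

The comparison with the ring also bounds the convergence rate of consensus.

**Corollary 2** *A graceful bidirectional network with $n$ agents and even degree $d\geqslant2$ has algebraic connectivity at least that of the ring with the same $n$ and $d$.*

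**Proof.** Let $L$ be the Laplacian, and let $e(\mathscr{A},\mathscr{B})$ count the links from $\mathscr{A}$ to $\mathscr{B}$. For $f:\mathscr{V}\to\mathbb{R}$,

$$f^{\mathsf T}Lf=\sum_{(u,v)\in\mathscr{E}}(f(u)-f(v))_+^2=2\iint_{\tau<\sigma}e(\{f>\sigma\},\{f\leqslant\tau\})\,d\tau\,d\sigma.$$

Place the values of $f$ on the ring, in decreasing order, at the positions $0,1,-1,2,-2,\ldots$. Whenever the two level sets in the integrand are nonempty, they become intervals as in Proposition 1. By that proposition and (1), the integrand does not increase. The rearrangement preserves the mean and the Euclidean norm, so the claim follows from the Rayleigh quotient characterization of the second smallest Laplacian eigenvalue. ■

### 4.3 *The Joint Controllability Region*

For a single leader, the exact tolerance threshold needs no assumption on blocks. It is a consequence of Kemperman's inequality [15]: for finite subsets $\mathscr{X},\mathscr{Y}$ of a group, every element of $\mathscr{X}\mathscr{Y}$ has at least $|\mathscr{X}|+|\mathscr{Y}|-|\mathscr{X}\mathscr{Y}|$ representations as a product.

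**Proposition 2** *Consider a strongly connected symmetric network of degree $d$ that is not complete and has one leader. Put $q=ac(\mathscr{G};\mathscr{R})$. The network is joint $(r,s)$-controllable if and only if either $s<q$ and $r+s\leqslant d$, or $(r,s)=(0,q)$.*

**Proof.** Suppose that the failure of $r'$ links and $s'<q$ followers causes a loss. Let $\mathscr{A}$ be the set of agents that remain reachable. Let $p$ be the number of lost followers that originally had a link from $\mathscr{A}$. All such links have failed, and $p\geqslant1$ because $s'<q$. The set $\mathscr{U}=\bigcup_{v\in\mathscr{A}}\mathscr{S}_v$ has at most $|\mathscr{A}|+s'+p$ elements.

Fix an agent $o$, and put $\mathscr{X}=\{g:go\in\mathscr{A}\}$ and $\mathscr{Y}=\{g:go\in\mathscr{S}_o\}$. Then $\mathscr{X}\mathscr{Y}=\{g:go\in\mathscr{U}\}$, and $g$ has $|\Gamma_o|\cdot|\{v\in\mathscr{A}:go\in\mathscr{S}_v\}|$ representations. Dividing Kemperman's inequality by $|\Gamma_o|$ shows that each of the $p$ followers has at least $d+1-s'-p$ links from $\mathscr{A}$. Each also has at least one such link. Hence

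$$r'\geqslant(d+1-s'-p)+(p-1)=d-s'.$$

Thus the stated pairs with $s<q$ are tolerated. The pair $(0,q)$ is tolerated by the definition of $q$.

Conversely, $q\leqslant d$, since some follower has no link from the leader. If $s<q$ and $r+s>d$, a follower can be cut off by failing $s$ of its in-neighbors and its remaining $d-s<r$ incoming links. If $s\geqslant q$ and $(r,s)\neq(0,q)$, a failure of $q$ followers is permitted and causes a loss. ■

**Example 2** *The circulant digraph on $\mathbb{Z}_6$ with steps $\{2,3,5\}$.*

This network is used in [1] to show that the region need not be a triangle. It has $d=3$ and $q=2$, and Proposition 2 gives the maximal pairs $(3,0)$, $(2,1)$ and $(0,2)$. The block $\mathscr{H}=\{0,3\}$, together with $\mathscr{N}=\{0,2,3,5\}$, forms a balanced cut of defect $1$. So this network is not graceful.

## 5 Product Sets in Groups

For finite subsets $\mathscr{X},\mathscr{Y}$ of a group, let $\rho(z)$ be the number of ways to write $z=xy$ with $x\in\mathscr{X}$ and $y\in\mathscr{Y}$. The next theorem is Pollard's theorem [11] when the group has prime order. Its new content concerns nonabelian groups; abelian results of this kind, with additional structural conclusions, are found in [12–14].

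**Theorem 7** *Let $\Gamma$ be a nontrivial group, finite or infinite, whose finite proper subgroups have order at most $h$. For finite $\mathscr{X},\mathscr{Y}\subseteq\Gamma$ and every integer $t$ with $1\leqslant t\leqslant\min\{|\mathscr{X}|,|\mathscr{Y}|\}$,*

$$\sum_{z\in\Gamma}\min\{t,\rho(z)\}\geqslant t\min\{|\Gamma|,\ |\mathscr{X}|+|\mathscr{Y}|-t\}-\left\lfloor\frac{h^2}{4}\right\rfloor. \tag{9}$$

*In particular, in every torsion-free group the left side is at least $t(|\mathscr{X}|+|\mathscr{Y}|-t)$.*

**Proof.** Put $n=|\Gamma|$, $a=|\mathscr{X}|$ and $D=|\mathscr{Y}|$. If $n<a+D-t$, then $\rho(z)\geqslant a+D-n>t$ for every $z$, and the sum equals $tn$. So assume that $n\geqslant a+D-t$.

Let $\Gamma$ act on itself by left multiplication, and put $\mathscr{S}_v=v\mathscr{Y}$. The proper blocks are the left cosets of finite proper subgroups. Consider the pair $(\mathscr{X},\mathscr{N})$ with $\mathscr{N}=\{z:\rho(z)\geqslant t\}$. The left side of (9) equals

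$$t|\mathscr{N}|+e_1=t(a+D-t)+(t_1-t)^2-Q. \tag{10}$$

If the pair is balanced, then $Q\leqslant h^2/4$ by Theorem 2, and (9) follows by integrality.

Otherwise some $t_l$ is negative. By (2) and the assumptions on $t$,

$$t_1\geqslant t_1-t,\qquad t_2=D-t_1\geqslant t-t_1,$$
$$t_3=a-t_1\geqslant t-t_1,\qquad t_4=n-a-D+t_1\geqslant t_1-t.$$

A negative $t_l$ therefore satisfies $|t_l|\leqslant|t_1-t|$. Lemma 1 gives $Q\leqslant(t_1-t)^2$, and (10) again implies (9). ■

**Remark 4** *The error term in (9) is optimal for every $h\geqslant2$. Take $\Gamma=\mathbb{Z}\times\Lambda$ with $|\Lambda|=h$, let $\mathscr{X}=\mathscr{Y}=\{0\}\times\Lambda$, and let $t=\lfloor h/2\rfloor$. Then equality holds.*

**Corollary 3** *If $\mathscr{X}$ is a set of $m$ elements in a torsion-free group, then $x_1x_2=x_3x_4$ has at most $(2m^3+m)/3$ solutions in $\mathscr{X}$. This is the number of solutions in an arithmetic progression of $m$ integers.*

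**Proof.** With $\mathscr{Y}=\mathscr{X}$, Theorem 7 gives $\sum_z(\rho(z)-t)_+\leqslant(m-t)^2$ for $1\leqslant t\leqslant m$. Hence

$$\sum_z\rho(z)^2=m^2+2\sum_{t=1}^m\sum_z(\rho(z)-t)_+\leqslant m^2+2\sum_{t=1}^m(m-t)^2=\frac{2m^3+m}{3}.$$

For a progression, each of these inequalities is an equality. ■

## 6 Conclusions

The damage caused by simultaneous link and agent failures was studied in vertex-transitive networks. The largest defect of a balanced pair was shown to be attained at a block of imprimitivity. As a result, primitive networks and strongly connected edge-transitive networks with at least $k$ leaders cannot lose $k$ followers unless $r+ks\geqslant k(d+1-k)$, and rings of prime order attain this bound. The same extremal theorem gave Pollard's inequality in all torsion-free groups, and a version with an optimal error term in groups whose finite proper subgroups have bounded order.

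The exact criterion of Corollary 1 was proved only for bidirectional and oriented networks. When one-way and two-way links are both present, Theorems 2, 4 and 5 still apply, but it remains open whether Theorem 3 does.
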